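# Cotype and the Sample Complexity of Checking Regularized Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many examples are needed to check that a given linear predictor minimizes a convex expected objective? We study this question for convex Lipschitz losses and features in a Banach space. We assume that the feature law is dominated by a constant multiple of a known law, and that the predictor comes with its subgradients. The cost of finding a minimizer scales with the effective dimension $d$ of the features. We show that in every space of cotype $q$, the cost of checking one scales at most with $d^{q/(q+2)}\log^2 d$. The exponent cannot be improved for Schatten norms. For strongly convex regularizers, this gives a $1/n$ checking rate that improves on the learning rate by a power of $d$. For known feature laws we obtain a characterization: checking is polynomially cheaper than solving if and only if the feature space has finite cotype. All bounds concern the number of examples, not running time.

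## 1 Introduction

Let $X$ be a separable Banach space and let $W$ be a convex subset of its dual. Our objective is

$$F(w)=\mathbb E\,[\ell(\langle w,x\rangle,y)]+N(w),\qquad w\in W. \tag{1}$$

Here $x\in X$, the loss $\ell(\cdot,y)$ is convex and $L$-Lipschitz, $\mathbb E|\ell(0,y)|<\infty$, and $N$ is a known convex regularizer. We observe $n$ i.i.d. examples $(x,y)$. The *regret* of $w$ is $F(w)-\inf F$.

Sridharan, Shalev-Shwartz and Srebro (2008) proved that if $N$ is $\lambda$-strongly convex and $\|x\|\le B$, then with probability $1-\delta$ every $w$ satisfies

$$F(w)-\inf F\le 2\big(\hat F(w)-\inf \hat F\big)+O\Big(\frac{L^2B^2\log(1/\delta)}{\lambda n}\Big), \tag{2}$$

where $\hat F$ is the empirical objective. Because (2) does not depend on how $w$ was produced, it lets us check a predictor that someone else has trained. Its resolution, however, is only the accuracy we would reach by training on our own sample. We ask when a solution can be checked with fewer examples than are needed to find it.

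A *candidate* is a triple $(w,\alpha,\nu)$, fixed before the sample is drawn. It consists of a point $w\in W$, a measurable choice of subgradients $\alpha(x,y)\in\partial\ell(\langle w,x\rangle,y)$, and a subgradient $\nu\in X$ of $N$ at $w$ relative to $W$. Its *residual* is

$$\Delta=\mathbb E[\alpha(x,y)\,x]+\nu .$$

By convexity,

$$F(v)\ge F(w)+\langle v-w,\Delta\rangle\qquad\text{for all }v\in W. \tag{3}$$

The candidate is *stationary* if $\Delta=0$, and then $w$ minimizes $F$. In finite dimension, every minimizer is part of a stationary candidate. If $\ell$ and $N$ are differentiable and $w$ is an interior point, then $w$ determines $\alpha$ and $\nu$. For the SVM, $\alpha$ plays the role of the dual variables.

We want a test that accepts stationary candidates and rejects those with large regret. Statistical learning of linear predictors is governed by the *type* of $X$, and online learning by its *martingale type* (Sridharan, 2012). We show that, given a known law dominating the feature law, the saving from checking instead of learning is governed by the *cotype* of $X$. We make no assumption on how the labels depend on the features. Our test comes from a minimax argument, and we do not claim that it is computationally efficient.

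## 2 Checking Stationarity in Spaces of Finite Cotype

The main result needs two conditions. The first describes what is known about the features.

**Condition 1.** *There are a known probability law $\Pi$ on $X$ and a known $M\ge1$ such that the law of $x$ is at most $M\Pi$. Moreover $\mathbb E_\Pi\|x\|^2<\infty$, and there is a centered Gaussian vector $\Gamma\ne0$ in $X$ with $\mathbb E\langle u,\Gamma\rangle^2=\mathbb E_\Pi\langle u,x\rangle^2$ for all $u\in X^*$.*

The case $M=1$ is that of a known feature law, the usual idealization of plentiful unlabeled data. Larger $M$ covers, for instance, any feature map applied to inputs with an unknown bounded density on a cube. For nonzero square-integrable features, $\Gamma$ always exists in finite dimension and in spaces of type 2. We write

$$|u|_\Pi^2=\mathbb E_\Pi\langle u,x\rangle^2,\qquad \tau=\sup_{\|u\|\le1}|u|_\Pi,\qquad G^2=\mathbb E\|\Gamma\|^2,\qquad d=G^2/\tau^2\ge1 .$$

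We call $d$ the *effective dimension*. In a Hilbert space, with second moment operator $\Sigma$ under $\Pi$, it equals $\operatorname{tr}\Sigma/\|\Sigma\|$.

The second condition is geometric. Throughout, $\xi_j$ denote independent uniform signs.

**Condition 2.** *$X$ has cotype $q\in[2,\infty)$ with constant $C_q$. That is, all finite sequences in $X$ satisfy*

$$\Big(\sum_j\|x_j\|^q\Big)^{1/q}\le C_q\Big(\mathbb E\Big\|\sum_j\xi_jx_j\Big\|^2\Big)^{1/2}.$$

For $1\le r<\infty$, both $L_r$ and the Schatten class $S_r$ have cotype $\max(2,r)$ (Tomczak-Jaegermann, 1974).

**Theorem 1.** *There are absolute constants $C,c>0$ such that the following holds under Conditions 1 and 2. Let $R,\sigma>0$, $0<\epsilon\le ML\sigma$ and $0<\delta\le1/3$, and put $D=2+(C_qRG/\sigma)^2$. If*

$$n\ \ge\ C\,\frac{ML^2\sigma^2}{\epsilon^2}\;D^{\frac q{q+2}}\log^2D\;\log\frac1\delta ,$$

*then for every candidate there is a test on $n$ examples that, with probability at least $1-\delta$:*

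*(a) accepts if $\|\Delta\|\le\frac\epsilon R\big(\frac{c\,\epsilon}{ML\sigma D}\big)^{q+1}$, and in particular if the candidate is stationary;*

*(b) rejects if $\langle u,\Delta\rangle\ge\epsilon$ for some $u$ with $\|u\|\le R$ and $|u|_\Pi\le\sigma$.*

By (3), case (b) applies whenever some $v\in W$ with $\|v-w\|\le R$ and $|v-w|_\Pi\le\sigma$ has $F(v)\le F(w)-\epsilon$. The usual cost of competing with such $v$ is $L^2R^2G^2/\epsilon^2$, which corresponds to the first power of $D$. Part (a) shows that exact stationarity is not essential: a polynomially small residual is tolerated, whatever the dimension of $X$.

### 2.1 Proof of Theorem 1

We use half of the sample to guess directions that are slightly correlated with $\Delta$, and the other half to validate the guesses. The main task is to show that slight correlation is attainable long before $\Delta$ can be estimated. Suppose that some random signal were almost invisible in Gaussian noise. We could then hide many independent copies of it in the *same* noise. By cotype, their sum would become much larger than the noise, and so could be estimated after all.

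We first work in $\mathbb R^k$, with Euclidean norm $|\cdot|$ and a standard Gaussian vector $g$. Fix $D\ge2$ and a seminorm $\|\cdot\|_K$ that satisfies the inequality of Condition 2. Assume that $h=(\mathbb E\|g\|_K^2)^{1/2}$ satisfies $C_qh\le\sqrt D$. Every linear functional dominated by $\|\cdot\|_K$ has Euclidean norm at most $h$, so

$$\|z\|_K\le h|z|. \tag{4}$$

Call a vector $m$ *$\epsilon$-far* if $\|m-z\|_K+|z|\ge\epsilon$ for all $z$. Put $\Lambda=D^{q/(q+2)}\log^2D$. For a random vector $m$ and an observation $O$, let

$$V(O)=\mathbb E\,\big|\mathbb E[m\mid O]\big|^2 .$$

**Lemma 2.** *For each $b\ge1$ there is a constant $C(b)$ with the following property. Let $m$ be independent of $g$ and take finitely many values, all of them $\epsilon$-far. If $t\ge C(b)\Lambda/\epsilon^2$, then $V(m+g/\sqrt t)\ge b^2/t$.*

*Proof.* Write $a^2=V(m+g/\sqrt t)$. Take independent copies $m_1,\dots,m_s$ of $m$ and set

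$$Z=\sum_{j=1}^s\xi_jm_j,\qquad Y=Z+g/\sqrt t,\qquad \hat Z=\mathbb E[Z\mid Y].$$

Given all the signs and all $m_i$ with $i\ne j$, observing $Y$ is equivalent to observing $m_j+\xi_jg/\sqrt t$. By Jensen's inequality, $\mathbb E|\mathbb E[\xi_jm_j\mid Y]|^2\le a^2$. Also $Z-\hat Z=(\mathbb E[g\mid Y]-g)/\sqrt t$. Hence

$$(\mathbb E|\hat Z|^2)^{1/2}\le sa,\qquad (\mathbb E\|Z-\hat Z\|_K^2)^{1/2}\le 2h/\sqrt t. \tag{5}$$

Now fix $m_1,\dots,m_s$, and consider the functions $B(\xi)=\mathbb E_g\hat Z$ and $H(\xi)=Z-B(\xi)$ on $\{\pm1\}^s$. Put

$$\beta=(\mathbb E_\xi|B|^2)^{1/2},\qquad \gamma=(\mathbb E_\xi\|H\|_K^2)^{1/2}.$$

Let $B_i$ and $H_i$ be the parts of degree $i$ in the Walsh expansions. Then $H_i=-B_i$ for $i\ge2$, and

$$H_1=\sum_j\xi_j(m_j-z_j)\qquad\text{with}\qquad\sum_j|z_j|^2\le\beta^2 .$$

To isolate $H_1$ we use a device of Pisier (1980). Let $J\ge1$ be an integer. Bernstein's inequality gives $|P'(0)|\le2J\max_{[-1/2,1/2]}|P|$ for polynomials of degree at most $J$. By Hahn–Banach, there is a signed measure $\varpi$ on $[-\frac12,\frac12]$, of total variation at most $2J$, with $\int P\,d\varpi=P'(0)$ for all these polynomials. Therefore

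$$\int\sum_i\rho^iH_i\,d\varpi(\rho)=H_1-\sum_{i>J}c_iB_i,\qquad |c_i|\le 2J\,2^{-J}.$$

The map $H\mapsto\sum_i\rho^iH_i$ is an average of translations of the cube, so it does not increase $\gamma$. The $B_i$ are orthogonal in the Euclidean sense. Using (4), we get

$$(\mathbb E_\xi\|H_1\|_K^2)^{1/2}\le 2J\,(\gamma+2^{-J}h\beta).$$

Since each $m_j$ is $\epsilon$-far, Hölder's inequality and cotype give

$$s\epsilon\le\sum_j\|m_j-z_j\|_K+\sum_j|z_j|\le 2JC_q\,s^{1-1/q}(\gamma+2^{-J}h\beta)+\sqrt s\,\beta .$$

Average over $m_1,\dots,m_s$ and apply (5):

$$\epsilon\le 2J\sqrt D\,s^{-1/q}\Big(\frac2{\sqrt t}+2^{-J}sa\Big)+\sqrt s\,a .$$

Suppose that $a<b/\sqrt t$. Choosing $s=\lceil D^{q/(q+2)}\rceil$ and $J=\lceil\log_2(bs)\rceil$ yields

$$\epsilon\sqrt t\le(6J+\sqrt2\,b)\,D^{\frac q{2(q+2)}} .$$

For $C(b)$ large enough, this contradicts the assumption on $t$. ∎

Our data are not Gaussian. Since $k$ may greatly exceed the sample size, we cannot appeal to the central limit theorem. The next lemma replaces it by a one-sided comparison.

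Fix a probability space $(\Omega,Q_0)$ and a map $\psi:\Omega\to\mathbb R^k$ with mean zero and identity covariance under $Q_0$. For another law $Q$, write $m(Q)=\mathbb E_Q\psi$. All densities are taken with respect to $Q_0$.

**Lemma 3.** *Let $Q$ be drawn from a finitely supported prior on laws with density at most $5/2$ and $|m(Q)|\le1$. Let $m=m(Q)$, and let $S_n$ consist of $n$ independent draws from $Q$. Then*

$$V(S_n)\ge V\big(m+g/\sqrt{n/5}\big)-2/n .$$

*Proof.* We compare two small experiments under an arbitrary prior of this kind. Let $\bar m=\mathbb Em$, and let $v\le1$ be the squared Hilbert–Schmidt norm of the covariance of $m$. The *gain* of an observation $O$ is $\mathbb E|\mathbb E[m\mid O]-\bar m|^2$.

Let $p$ be the density of $Q$ and let $\bar p=\mathbb Ep$. One draw from $Q$ has gain

$$\int\frac{|\operatorname{Cov}(m,p(\omega))|^2}{\bar p(\omega)}\,dQ_0\ \ge\ \frac25\int|\operatorname{Cov}(m,p(\omega))|^2\,dQ_0\ \ge\ \frac25\,v .$$

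The last step is Bessel's inequality for the coordinates of $\psi$. Thus a Poisson number of draws, with mean $5\eta/2$, has gain at least $\eta e^{-5\eta/2}v\ge\eta v-O(\eta^2)$.

The observation $\sqrt\eta\,m+g$ has likelihood ratio $\mathcal E=\exp(\sqrt\eta\langle m,g\rangle-\eta|m|^2/2)$ against pure noise. Its gain is

$$\mathbb E_g\big[\,|\mathbb E_m(m-\bar m)\mathcal E|^2/\,\mathbb E_m\mathcal E\,\big].$$

Jensen's inequality gives $\mathbb E_m\mathcal E\ge\exp(\sqrt\eta\langle\bar m,g\rangle-\eta/2)$. Let $m'$ be an independent copy of $m$ and put $U=\langle m-\bar m,m'-\bar m\rangle$. Then $|U|\le4$, $\mathbb EU=0$ and $\mathbb EU^2=v$. Expanding the square and integrating over $g$ bounds the gain by

$$e^{\eta(1-|\bar m|^2)/2}\,\mathbb E[Ue^{\eta U}]=\eta v+O(\eta^2).$$

The constants in both error terms are absolute.

Now take $I$ conditionally independent Gaussian observations with $\eta=n/(5I)$. Together they are equivalent to $m+g/\sqrt{n/5}$. Replace them by Poisson experiments, one at a time. Applying the two estimates to the posterior given the other $I-1$ observations shows that each replacement lowers $V$ by at most $O(\eta^2)$. Letting $I\to\infty$ gives

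$$V\big(m+g/\sqrt{n/5}\big)\le V(S_T),\qquad T\sim\text{Poisson}(n/2).$$

Finally, $V(S_j)$ is nondecreasing in $j$ and at most 1. So $V(S_T)\le V(S_n)+\Pr(T>n)\le V(S_n)+2/n$, by Chebyshev's inequality. ∎

These lemmas give a direction that is useful in expectation, but possibly only on a rare event. Repeating on fresh data would cost too much. We instead rerandomize the same data and use reverse hypercontractivity.

Let $T_\rho$ be the averaging operator on a product probability space that keeps each coordinate with probability $\rho$ and resamples it otherwise. Mossel, Oleszkiewicz and Sen (2013) showed that $\|T_\rho f\|_{r'}\ge\|f\|_r$ for $f\ge0$, whenever $r'<r<1$ and $\rho\le(1-r)/(1-r')$. This does not depend on the underlying space, so it passes from finite to general spaces by approximation. With $r=-r'=1/9$, every event $A$ satisfies

$$\mathbb E\big[(T_{4/5}\mathbf 1_A)^{-1/9}\big]\le1/\Pr(A). \tag{6}$$

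**Lemma 4.** *There is an absolute constant $C_0$ such that, for $n\ge C_0\Lambda/\epsilon^2$, there is a test on $2n$ draws with the following property. For every $Q$ with density at most $4$, with probability at least $7/8$, it accepts if $|m(Q)|\le n^{-1/2}$ and rejects if $m(Q)$ is $\epsilon$-far.*

*Proof.* Let $a=b/\sqrt n$, where the absolute constant $b\ge3$ is chosen below.

*A weak guess.* Let $\mathcal A$ be the set of laws $Q'$ with density at most $5/2$ such that $m(Q')$ is $\epsilon/2$-far and has length at most 1. If $m(Q)$ is $\epsilon$-far, then $Q'=(Q+Q_0)/2$ lies in $\mathcal A$. Indeed $m(Q')=m(Q)/2$, and $|m(Q)|^2\le\int(p-1)^2dQ_0\le3$ for the density $p$ of $Q$. If $\mathcal A$ is empty, we always accept.

For $C_0$ large enough, Lemmas 2 and 3 show that every finitely supported prior on $\mathcal A$ has $V(S_n)\ge(5b^2-2)/n\ge a^2$. Now $V(S_n)$ is the maximum of

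$$\mathbb E\big[2\langle\hat m(S_n),m\rangle-|\hat m(S_n)|^2\big]$$

over estimators with $|\hat m|\le1$. These form a weakly compact convex subset of $L_2(Q_0^n;\mathbb R^k)$. The payoff is affine in the prior. Since densities are bounded, it is concave and weakly upper semicontinuous in $\hat m$. By the minimax theorem, a single $\hat m$ has payoff at least $a^2$ for every $Q'\in\mathcal A$.

Put $e=\hat m/|\hat m|$, with $e=0$ where $\hat m=0$. Then

$$\mathbb E_{Q'}\big[\langle e,m(Q')\rangle_+^2\big]\ge a^2\qquad\text{for all }Q'\in\mathcal A. \tag{7}$$

*The test.* Let $S$ be the first $n$ draws. Form $\tilde S$ by replacing each point of $S$, independently with probability $1/2$, by a draw from $Q_0$. Repeat this independently $4(20n^2)^9$ times with the same $S$. Let $e_i$ be the value of $e(\tilde S)$ in the $i$-th repetition.

Estimate $\langle e_i,m(Q)\rangle$ by averaging $\langle e_i,\psi\rangle$ over the other $n$ draws, after clipping it at $\pm\sqrt{n/\log(2i)}$. Its second moment is at most 4, so clipping adds a bias of at most $4\sqrt{\log(2i)/n}$. By Bernstein's tail bound, there is an absolute $C_1\ge2$ such that the error exceeds

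$$t_i=C_1\sqrt{\log(2i)/n}$$

with probability at most $1/(40i^2)$. So all estimates are accurate with probability at least $19/20$. Reject if, for some $i$, the $i$-th estimate exceeds $2t_i$. Set $b=27C_1$.

If $|m(Q)|\le n^{-1/2}$ and all estimates are accurate, the test accepts.

*Power.* Suppose that $m(Q)$ is $\epsilon$-far, and let $Q'=(Q+Q_0)/2$. We have

$$z_+^2\le\frac{a^2}9\sum_{j\ge0}(2j+1)\mathbf 1\{z>ja/3\},\qquad 1+\sum_{j\ge1}\frac{2j+1}{j^4}<9 .$$

Hence, by (7), there is an integer $j\ge1$ for which the event $A=\{\langle e,m(Q')\rangle>ja/3\}$ has probability at least $j^{-4}$ under $Q'^{\,n}$. Since $|m(Q')|\le1$, we have $j\le3/a\le\sqrt n$.

The kernel that takes a point $\omega$ of $S$ to the corresponding point of $\tilde S$ is $\frac12\delta_\omega+\frac12Q_0$. It dominates $\frac15Q'$. We can therefore write it as $\frac45\mathsf K(\omega,\cdot)+\frac15Q'$, where $\mathsf K$ is a Markov kernel taking $Q$ to $Q'$. So $\tilde S$ arises by applying $\mathsf K$ to each coordinate and then resampling each coordinate from $Q'$ with probability $1/5$. By Jensen's inequality and (6),

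$$\mathbb E\big[\Pr(\tilde S\in A\mid S)^{-1/9}\big]\le j^4 .$$

With probability at least $19/20$, then, $\Pr(\tilde S\in A\mid S)\ge(20j^4)^{-9}$. In that case, except with probability $e^{-4}$, some repetition $i\le4(20j^4)^9$ lands in $A$. For this $i$ we have $\log(2i)\le36j^2$, so

$$\langle e_i,m(Q)\rangle>2ja/3=18C_1j/\sqrt n\ge3t_i .$$

If the estimates are accurate, the test rejects. The total failure probability is at most $\frac1{20}+e^{-4}+\frac1{20}<\frac18$. ∎

It remains to bring the optimization problem into this form.

*Proof of Theorem 1.* Dividing $R$ and $\epsilon$ by $\sigma$, we may assume $\sigma=1$. Let $\iota$ be the tolerance in (a), and put

$$\epsilon_0=\frac{\epsilon}{L(M+1)}\le1,\qquad \mathcal U=\{u:\|u\|\le R,\ |u|_\Pi\le1\}.$$

*Signed examples.* Choose a measurable $\alpha_0:X\to[-1,1]$ with $\|\nu-ML\,\mathbb E_\Pi[\alpha_0(x)x]\|\le\iota$, and reject if there is none. This step uses no data. In case (a) such a function exists: take $-\mathbb E[\alpha\mid x]/(ML)$ times the density of the feature law with respect to $\Pi$.

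Generate a pair $(x,\zeta)\in X\times\{\pm1\}$ as follows. With probability $1/(M+1)$, take a new example and draw $\zeta$ with mean $\alpha(x,y)/L$. Otherwise draw $x\sim\Pi$ and draw $\zeta$ with mean $\alpha_0(x)$. The law $Q$ of this pair has density at most 4 with respect to $Q_0=\Pi\otimes\text{uniform}$. The vector $\mu=\mathbb E_Q[\zeta x]$ satisfies $\|L(M+1)\mu-\Delta\|\le\iota$. For small $c$, the two cases become

$$\text{(a)}\quad R\|\mu\|\le2\epsilon_0\Big(\frac{2c\epsilon_0}D\Big)^{q+1},\qquad\qquad\text{(b)}\quad\sup_{u\in\mathcal U}\langle u,\mu\rangle>\frac{\epsilon_0}2 . \tag{8}$$

*Finitely many coordinates.* View $\mathcal U$ as a subset of $L_2(\Pi)$. Let $u_1,\dots,u_k\in\mathcal U$ be linearly independent, let $\phi_1,\dots,\phi_k$ be their Gram–Schmidt orthonormalization, and put $a_j=\mathbb E_\Pi[\phi_j(x)x]\in X$. By Bessel's inequality, the covariance of $\sum g_ja_j$ is dominated by that of $\Gamma$. Hence

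$$\mathbb E\Big\|\sum_j g_ja_j\Big\|^2\le G^2,\qquad \mathbb E\Big\|\sum_j\xi_ja_j\Big\|^2\le\frac\pi2G^2. \tag{9}$$

The parallelepiped spanned by the $u_j$ has volume $\mathrm{vol}=\prod_j\langle u_j,a_j\rangle\le\prod_jR\|a_j\|$. Cotype and the inequality of means give $\mathrm{vol}^{1/k}\le2\sqrt D\,k^{-1/q}$.

Let $\eta=\epsilon_0/16$. The supremum of $\mathrm{vol}/\eta^k$ over all finite systems is thus finite. We include the empty system, with value 1. Fix a system that attains at least half of the supremum. Comparing it with larger, smaller and empty systems shows that:

- every $u\in\mathcal U$ is within distance $2\eta$ of the span;
- each $u_j$ is at distance at least $\eta/2$ from the span of the others;
- $k\le(4\sqrt D/\eta)^q$.

Define

$$\psi(x,\zeta)=\zeta\,(\phi_j(x))_{j\le k},\qquad \|z\|_K=R\Big\|\sum_jz_ja_j\Big\|,\qquad m=m(Q).$$

By (9), the standing assumptions of the lemmas hold. Let $n_0=\lceil16C_0\Lambda/\epsilon_0^2\rceil$.

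In case (b), take $u\in\mathcal U$ with $\langle u,\mu\rangle\ge\epsilon_0/2$. Let $v=(\langle u,a_j\rangle)_j$ be the coefficients of its projection on the span. Then $|v|\le1$, and $\langle v,z\rangle\le\|z\|_K$ for all $z$. The $x$-marginal of $Q$ is at most $2\Pi$, so

$$\langle v,m\rangle\ge\epsilon_0/2-2\sqrt2\,\eta\ge\epsilon_0/4 .$$

Thus $m$ is $\epsilon_0/4$-far.

In case (a), note that a unit vector in the span has coefficients at most $2/\eta$ in the basis $(u_j)$. By (8),

$$|m|\le\frac{2k}\eta\,R\|\mu\|\le(128c)^{q+1}\epsilon_0D^{-q/2-1}\le n_0^{-1/2}$$

for a small enough absolute $c$.

So Lemma 4 separates the two cases using $2n_0$ signed pairs. These consume $2n_0/(M+1)=O(ML^2\Lambda/\epsilon^2)$ examples in expectation. Stop with an arbitrary answer if more than eight times that number is requested. The error probability is then at most $1/4$, and a majority vote over $O(\log(1/\delta))$ runs reduces it to $\delta$. ∎

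## 3 A Faster 1/n Rate for Checking Regularized Objectives

Suppose now that $N$ is $\lambda$-strongly convex with respect to the norm of $X^*$. Then (3) improves to

$$F(v)\ge F(w)+\langle v-w,\Delta\rangle+\tfrac\lambda2\|v-w\|^2 .$$

If $F(v)\le F(w)-\epsilon$, then $A=\langle w-v,\Delta\rangle$ is at least $\epsilon+\frac\lambda2\|v-w\|^2$. The vector $u=(\epsilon/A)(w-v)$ therefore satisfies

$$\langle u,\Delta\rangle=\epsilon,\qquad\|u\|^2\le\frac{\epsilon^2}{A^2}\cdot\frac{2A}\lambda\le\frac{2\epsilon}\lambda .$$

So Theorem 1 applies with $R=\sqrt{2\epsilon/\lambda}$ and $\sigma=R\tau$, with no bound on $W$. Solving for $\epsilon$ gives the following. The lower bound on $n$ ensures that $\epsilon\le ML\sigma$.

**Theorem 5.** *Assume Conditions 1 and 2, and let $N$ be $\lambda$-strongly convex. Put $D=2+C_q^2d$ and $\Lambda=D^{q/(q+2)}\log^2D$. Let $0<\delta\le1/3$ and $n\ge C\Lambda\log(1/\delta)$. For every candidate there is a test on $n$ examples that, with probability at least $1-\delta$, accepts if the candidate is stationary and rejects if*

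$$F(w)-\inf F\ >\ \epsilon_n:=2C\,\frac{ML^2\tau^2\,\Lambda\,\log(1/\delta)}{\lambda n}.$$

For fixed $M$, $C_q$ and $\delta$, and up to logarithms of $d$, this reads

$$\epsilon_n\approx\frac{L^2G^2}{\lambda n}\cdot d^{-\frac2{q+2}} .$$

The first factor is the learning rate, as we confirm in the next section. For the kernel SVM, Theorem 5 replaces $\operatorname{tr}\Sigma$ by $\sqrt{\|\Sigma\|\operatorname{tr}\Sigma}$. It applies equally to $N(w)=\frac{\lambda}{2(p-1)}\|w\|_p^2$ with $1<p\le2$ and $q=p/(p-1)$, for both $\ell_p$ and Schatten norms. These regularizers are $\lambda$-strongly convex (Ball, Carlen and Lieb, 1994).

Passing the test also certifies an oracle inequality. Let $\mathcal L$ denote the expected loss, and suppose $N\ge0$. With probability at least $1-\delta$, either the test rejects or

$$\mathcal L(w)\le\mathcal L(w_o)+N(w_o)+\epsilon_n\qquad\text{for all }w_o\in W.$$

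## 4 Lower Bounds and a Characterization

In this section the feature law $\Pi$ is known and finitely supported, and $L=1$. All lower bounds use labels $y\in\{\pm1\}$ and the loss $\ell(z,y)=-yz$. We first verify that the cost of finding a solution is governed by $G$ for *every* feature law.

**Proposition 6.** *Fix $\Pi$ and let $n\to\infty$. For the loss $-yz$, the minimax expected regret over conditional laws of $y$ is at least:*

- *$(1-o(1))\,G^2/(8\lambda n)$, if $W=X^*$ and $N=\frac\lambda2\|\cdot\|^2$;*
- *$(1-o(1))\,\mathbb E\|\Gamma\|/(4\sqrt n)$, if $W$ is the unit ball and $N=0$.*

*Proof.* Write $x=A\phi$, where $A$ is linear and $\phi\in\mathbb R^k$ has identity second moment. Then $Ag$ is distributed as $\Gamma$. Draw $\beta\sim\mathcal N(0,\kappa I/n)$ and let $\mathbb E[y\mid x]=\tanh\langle\beta,\phi\rangle$. The mean $\mu=\mathbb E[yx\mid\beta]$ equals $A\beta+O(|\beta|^3)$.

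Any rule based on the sample $S$ has expected regret at least $\mathbb EN^*(\mu)-\mathbb EN^*(\mathbb E[\mu\mid S])$. Here $N^*(\mu)$ is $\|\mu\|^2/(2\lambda)$ in the first case and $\|\mu\|$ in the second. Gaussian integration by parts gives

$$\mathbb E[\beta\mid S]=\frac\kappa n\,\mathbb E[\nabla\mid S],\qquad\nabla=\sum_{i\le n}\big(y_i-\tanh\langle\beta,\phi_i\rangle\big)\phi_i .$$

Given $\beta$, the summands are independent, centered and bounded, and their covariance tends to $I$ as $\beta\to0$. So $\nabla/\sqrt n$ converges in law to $g$, with all moments. By Jensen's inequality, for $j=1,2$,

$$n^{j/2}\big(\mathbb E\|\mu\|^j-\mathbb E\|\mathbb E[\mu\mid S]\|^j\big)\ge(\kappa^{j/2}-\kappa^j)\,\mathbb E\|\Gamma\|^j-o(1).$$

Take $\kappa^{j/2}=1/2$. ∎

From now on let $W$ be the unit ball and $N=0$. The standard Rademacher bound and the central limit theorem show that, for large $n$, empirical minimization has expected regret $O(G/\sqrt n)$ for every 1-Lipschitz loss. Also, $\mathbb E\|\Gamma\|$ and $G$ agree up to an absolute factor. Hence *solving* to small accuracy $\epsilon$ takes $\Theta(G^2/\epsilon^2)$ examples.

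Define $\mathrm{check}(\Pi,\epsilon)$ as the least $n$ with the following property. For every convex 1-Lipschitz loss and every candidate, some test on $n$ examples accepts under stationarity and rejects under regret at least $\epsilon$, each with probability at least $2/3$.

**Theorem 7.** *For a separable Banach space $X$, the following are equivalent. Here $\Pi$ ranges over known, finitely supported feature laws with $\tau>0$.*

*(i) $X$ has finite cotype.*

*(ii) There are $C',c'>0$ such that $\mathrm{check}(\Pi,\epsilon)\le C'd^{-c'}G^2/\epsilon^2$ for all $\Pi$ and all $\epsilon\le\tau$.*

*(iii) There is a function $\varphi$, tending to zero at infinity, such that $\limsup_{\epsilon\to0}\epsilon^2\,\mathrm{check}(\Pi,\epsilon)\le\varphi(d)\,G^2$ for all $\Pi$.*

*Moreover, for each $q\in[2,\infty)$, the Schatten class $S_q$ carries such laws with $\tau=1$ and arbitrarily large $d$ for which $\mathrm{check}(\Pi,\epsilon)=\Omega(d^{q/(q+2)}/\epsilon^2)$ for all $\epsilon\le1$.*

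*Proof.* Theorem 1 with $R=2$ and $\sigma=2\tau$ shows that (i) implies (ii). Clearly (ii) implies (iii).

For the lower bounds, take the candidate $w=0$, $\alpha=-y$, $\nu=0$. It is stationary when the labels are independent uniform signs. If instead $\mathbb E[y\mid x]=f(x)$, its regret is $\|\mathbb E[f(x)x]\|$. Let $f$ be random and let $f'$ be an independent copy. The $\chi^2$-divergence of the resulting law of the sample from its law under uniform labels satisfies

$$1+\chi^2=\mathbb E_{f,f'}\big(1+\mathbb E_\Pi[ff']\big)^n .$$

No test succeeds if $\chi^2<4/9$, because the total variation distance is then less than $1/3$.

Suppose that (i) fails. By the theorem of Maurey and Pisier (1976), for every $k$ there are $e_1,\dots,e_k\in X$ with

$$\max_j|t_j|\le\Big\|\sum_jt_je_j\Big\|\le2\max_j|t_j|\qquad\text{for all }t\in\mathbb R^k .$$

Let $x=\sum_j\xi_je_j$. Then $\tau\le2$ and $G^2=\Theta(\log k)$, so $d\to\infty$ with $k$. Let $f=\epsilon\xi_j$ for a uniformly random index $j$. The regret is at least $\epsilon$, and $\chi^2\le e^{n\epsilon^2}/k$. For $k\ge9$ this gives

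$$\mathrm{check}(\Pi,\epsilon)\ge\frac{\log k}{2\epsilon^2}=\Omega(G^2/\epsilon^2).$$

So (iii) fails.

In $S_q$, let $x=kE_{ij}$, where $E_{ij}$ is a uniformly random $k\times k$ matrix unit. Then $|u|_\Pi$ is the Frobenius norm of the corresponding block of $u$, so $\tau=1$. The vector $\Gamma$ is a standard Gaussian matrix, so $d=\Theta(k^{1+2/q})$.

Let $f(kE_{ij})=\epsilon a_ib_j$ for uniformly random $a,b\in\{\pm1\}^k$. The regret is $\|\epsilon ab^\top/k\|=\epsilon$. Let $U$ and $U'$ be independent sums of $k$ uniform signs. If $n\epsilon^2\le k/2$, then

$$1+\chi^2\le\mathbb E\,e^{n\epsilon^2UU'/k^2}\le\mathbb E\,e^{U^2/(8k)}\le2/\sqrt3 .$$

Hence $\mathrm{check}(\Pi,\epsilon)\ge k/(2\epsilon^2)=\Omega(d^{q/(q+2)}/\epsilon^2)$. ∎

With $W=X^*$ and the Schatten regularizer of Section 3, the last instance has regret $(p-1)\epsilon^2/(2\lambda)$. Taking $\epsilon^2=k/(2n)$ shows that, for $M=1$ and constant $\delta$, Theorem 5 is also sharp up to $\log^2d$ and factors depending on $q$. We claim optimality of the exponent over the class of spaces of cotype $q$, not for each such space.

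These lower bounds survive interaction with an untrusted prover, as in the PAC verification model of Goldwasser et al. (2021). A cheating prover can simply behave as the honest one would under uniform labels.

Some knowledge of the feature law is necessary for our rate. Take $X=\ell_1^k$, which has cotype 2, and let the features be basis vectors, so that $d\le k$. Checking $w=0$ then includes testing whether two unknown laws on $k$ points are equal. At constant accuracy this takes $\Omega(k^{2/3})$ samples (Chan et al., 2014), whereas Theorem 1 with constant $M$ uses $O(\sqrt k\log^2k)$. In a similar spirit, Chen et al. (2026) show that distribution-free testing of halfspaces from samples is as hard as learning them.

The closest earlier results concern particular norms. Ingster and Suslina (2003) determine detection rates for $\ell_r$ norms in Gaussian white noise. Ingster, Tsybakov and Verzelen (2010) treat dense and sparse regression. Dicker (2014) and Kong and Valiant (2018) obtain the square-root saving for least squares with known covariance. Thus the Euclidean exponent $1/2$ and the lack of a saving for sparse alternatives are both familiar. The second moment calculations in Theorem 7 are also standard, the matrix one coming from spiked models (e.g. Perry et al., 2018). Lemma 3 is a comparison of the "less noisy" kind studied by Makur and Polyanskiy (2018).

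To our knowledge, the upper bound for arbitrary norms and dominated feature laws, its sharp exponent, and the characterization by cotype are new. The earlier tests use statistics designed for the norm at hand, such as sums of squares or scans over coordinates. Lemma 2 uses nothing about the norm beyond its cotype and the size of a Gaussian vector.
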